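# A SHORT PROOF OF WALD'S THEOREM ON DECISION FUNCTIONS WHICH MINIMIZE THE MAXIMUM RISK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [1], continuing the work begun in [2], Wald studied the following problem. A point $x$ of a sample space $M$ is drawn from a density $p(x,\theta)$, where $\theta$ is an unknown point of a parameter space $\Omega$. Having seen $x$, the statistician selects a decision $a$ from a set $A$ and loses $W(\theta,a)\ge 0$. Wald labels the decisions by parameter points, so that $A=\Omega$ in his theorems. We do not require this.

A *decision function* is a measurable map $u:M\to A$. No randomization is allowed. The *risk function* of $u$ is

$$r(\theta,u)=\int_M W(\theta,u(x))\,p(x,\theta)\,dx. \tag{1.1}$$

We call $u$ *minimax* if it minimizes $\sup_\theta r(\theta,u)$. It is *admissible* if no decision function has a risk which is nowhere larger and somewhere smaller. It is *optimum* if it is both minimax and admissible.

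For a finite Borel measure $\mu\ge0$ on $\Omega$, of any total mass, put

$$B(\mu)=\inf_u\int_\Omega r(\theta,u)\,d\mu(\theta). \tag{1.2}$$

A decision function which attains this infimum is *Bayes for* $\mu$. A *distribution* is a measure of mass one. Let $v$ be the supremum of $B(f)$ over all distributions $f$. A distribution $g$ is *least favorable* if $B(g)=v$.

Wald's theorem says that, under the assumptions of Section 3, a least favorable distribution exists and the following statements hold:

1. An optimum decision function exists.
2. All minimax decision functions are optimum, and they have the same risk function.
3. For any least favorable $g$, these are exactly the decision functions which are Bayes for $g$.
4. Their risk function has maximum $v$, and equals $v$ throughout the support of any least favorable distribution.

We shall obtain all this from one formula. If $u$ is Bayes for a distribution $f$, and $\delta_\theta$ is the unit mass at $\theta$, then

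$$r(\theta,u)=\lim_{N\to\infty}\,[\,B(Nf+\delta_\theta)-N B(f)\,]. \tag{1.3}$$

For a least favorable $f$ the bracket is at most $(N+1)v-Nv=v$. Hence $r(\theta,u)\le v$ for every $\theta$, which is the difficult part of the theorem. The formula itself follows from monotone convergence. Thus the proof takes no limit of decision functions, and it uses no randomization and no minimax, separation or fixed point theorem.

We use Tonelli's theorem, Fatou's lemma, monotone and bounded convergence, Helly's selection theorem and, for measurability only, a Peano curve. No result of [1] or [2] is assumed. Earlier proofs and the sources of the ideas are discussed in Section 6.

## 2. Reduction of the choice of a decision function to a choice at each sample point

We first settle a point which is left implicit in [1]. *Let $A$ be a nonempty compact subset of a Euclidean space, and let the real function $L(x,a)$ be measurable in $x$ and continuous in $a\in A$. Then $\min_a L(x,a)$ is measurable, and some decision function attains this minimum at every $x$.*

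Take a Peano curve, that is, a continuous map $\varphi$ of $[0,1]$ onto a cube containing $A$. Let $t(x)$ be the smallest minimizer of $L(x,\varphi(t))$ on the compact set $T=\varphi^{-1}(A)$. Then $t(x)\le s$ exactly when the minimum over $T\cap[0,s]$ equals the minimum over $T$, an empty minimum being $+\infty$. Both minima are measurable in $x$, since they are infima over countable dense subsets. Hence $t(x)$ is measurable, and $u(x)=\varphi(t(x))$ is the required decision function.

## 3. Assumptions concerning the spaces, the loss and the densities

ASSUMPTION 1. *$\Omega$ and $A$ are nonempty compact subsets of Euclidean spaces.*

ASSUMPTION 2. *$W$ is continuous on $\Omega\times A$.* We denote its maximum by $C$.

ASSUMPTION 3. *Each $p(\cdot,\theta)$ is a probability density with respect to a fixed $\sigma$-finite measure $dx$ on $M$. The function $p$ is jointly measurable, and is continuous in $\theta$ for each $x$.*

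For a finite measure $\mu$ on $\Omega$ put

$$L_\mu(x,a)=\int_\Omega W(\theta,a)\,p(x,\theta)\,d\mu(\theta),\qquad m_\mu(x)=\min_{a\in A}L_\mu(x,a). \tag{3.1}$$

The function $L_\mu$ is measurable in $x$. Since $p(x,\cdot)$ is bounded, $L_\mu$ is also finite and continuous in $a$. Thus Section 2 applies to it.

ASSUMPTION 4. *If $f$ is a distribution, $x$ is a sample point, and both $a$ and $a'$ minimize $L_f(x,\cdot)$, then $W(\theta,a)=W(\theta,a')$ for all $\theta$.*

Wald's four assumptions are the special case in which $A=\Omega$, $dx$ is Lebesgue measure on $\mathbb R^n$, and $p$ is jointly continuous.

## 4. Bayes decision functions. Least favorable distributions

We begin with three lemmas.

LEMMA 4.1. *Every risk function is continuous.*

PROOF: The functions $r(\theta,u)$ and $C-r(\theta,u)$ are the integrals over $M$ of $W(\theta,u(x))p(x,\theta)$ and $[C-W(\theta,u(x))]p(x,\theta)$. These integrands are non-negative and continuous in $\theta$. By Fatou's lemma both $r$ and $C-r$ are lower semicontinuous, so $r$ is continuous. ∎

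LEMMA 4.2. *For every finite measure $\mu$ we have $B(\mu)=\int_M m_\mu(x)\,dx$. Bayes decision functions for $\mu$ exist, and they are those $u$ for which $u(x)$ minimizes $L_\mu(x,\cdot)$ for almost all $x$.*

PROOF: By Tonelli's theorem, every $u$ satisfies

$$\int_\Omega r(\theta,u)\,d\mu(\theta)=\int_M L_\mu(x,u(x))\,dx\ \ge\ \int_M m_\mu(x)\,dx .$$

The integrals are finite, since $r\le C$. Equality therefore holds exactly when $L_\mu(x,u(x))=m_\mu(x)$ almost everywhere. Section 2 provides such a $u$. ∎

LEMMA 4.3. *Let $F$ and $G$ be continuous on $A$, with $\min F=0$. As $N\to\infty$, the numbers $\min(NF+G)$ increase to $c=\min\{G(a):F(a)=0\}$.*

PROOF: These numbers are non-decreasing and at most $c$. If $b<c$, the open sets $\{NF+G>b\}$ increase with $N$ and cover $A$. By compactness one of them is all of $A$, and for that $N$ we have $\min(NF+G)>b$. ∎

THEOREM 4.1. *If $u$ is Bayes for a distribution $f$, then (1.3) holds for every $\theta$. In particular, all such $u$ have the same risk function.*

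PROOF: Fix $\theta$. For each $x$ put $F(a)=L_f(x,a)-m_f(x)$ and $G(a)=W(\theta,a)p(x,\theta)$. Since $L_\mu$ is linear in $\mu$,

$$m_{Nf+\delta_\theta}(x)-N\,m_f(x)=\min\,(NF+G)\ \ge 0. \tag{4.1}$$

By Assumption 4, $G$ is constant on the set $\{F=0\}$. By Lemma 4.2 this set contains $u(x)$ for almost all $x$. For these $x$, Lemma 4.3 shows that (4.1) increases to $W(\theta,u(x))p(x,\theta)$. The integral of (4.1) over $M$ is $B(Nf+\delta_\theta)-NB(f)$, again by Lemma 4.2. Monotone convergence now gives (1.3). ∎

THEOREM 4.2. *The supremum $v$ is attained by some distribution $g$.*

PROOF: Choose distributions $g_j$ with $B(g_j)\to v$. Since $\Omega$ is compact, Helly's selection theorem gives a subsequence and a distribution $g$ such that $\int h\,dg_j\to\int h\,dg$ along the subsequence for every continuous $h$. By Lemma 4.1, every $u$ then satisfies

$$\int_\Omega r(\theta,u)\,dg=\lim\int_\Omega r(\theta,u)\,dg_j\ \ge\ \lim B(g_j)=v .$$

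Hence $B(g)=v$. ∎

THEOREM 4.3. *Let $u$ be Bayes for a distribution $g$. Then $g$ is least favorable if and only if $r(\theta,u)\le B(g)$ for all $\theta$.*

PROOF: The measure $Ng+\delta_\theta$ is $N+1$ times a distribution, so $B(Ng+\delta_\theta)\le(N+1)v$. If $B(g)=v$, then (1.3) gives $r(\theta,u)\le v$.

Conversely, if $r(\theta,u)\le B(g)$ for all $\theta$, then $B(f)\le\int r(\theta,u)\,df\le B(g)$ for every distribution $f$. ∎

## 5. Minimax decision functions

Statements 1–4 of the introduction now follow. Throughout this section $g$ is an arbitrary least favorable distribution. One exists by Theorem 4.2.

THEOREM 5.1. *The smallest possible maximum risk is $v$, and it is attained. A decision function is minimax if and only if it is Bayes for $g$.*

PROOF: Every $u$ satisfies

$$v=B(g)\ \le\ \int_\Omega r(\theta,u)\,dg\ \le\ \max_\theta r(\theta,u). \tag{5.1}$$

Bayes decision functions for $g$ exist by Lemma 4.2, and their maximum risk is at most $v$ by Theorem 4.3. So they are minimax, with maximum risk $v$. Conversely, if $u$ is minimax, the right side of (5.1) is $v$. Equality then holds throughout, and $u$ is Bayes for $g$. ∎

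THEOREM 5.2. *All minimax decision functions have the same risk function, and all are admissible.*

PROOF: The first assertion follows from Theorems 5.1 and 4.1. If the risk of $u'$ is nowhere larger than that of a minimax $u$, then $u'$ is minimax too. The two risk functions therefore coincide, so $u$ is admissible. ∎

THEOREM 5.3. *If $u$ is minimax, then $r(\theta,u)=v$ on the support of $g$, that is, at each point all of whose neighborhoods in $\Omega$ have positive $g$-measure. In particular, the risk is constant when the support is all of $\Omega$.*

PROOF: The function $v-r(\theta,u)$ is continuous and non-negative, and its integral with respect to $g$ is zero. The set where it is positive is thus open and of $g$-measure zero, and so it misses the support. ∎

This completes the proof of Wald's theorem. Assumption 4 entered only in Theorem 4.1. For a given least favorable $g$, the results of this section therefore require it only for $f=g$ and almost all $x$.

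## 6. Relationship to earlier proofs and to the theory of games

Theorems 4.2 and 5.1 give

$$\max_f\,\min_u\int_\Omega r(\theta,u)\,df=\min_u\,\max_\theta\, r(\theta,u). \tag{6.1}$$

This is the strict determinateness discussed in Section 6 of [1], with a mixed strategy for Nature and a pure one for the statistician. There are two established ways to reach it.

The first is Wald's. One mixes a little of another distribution into $g$ and shows that the risk of the new Bayes decision function tends to that of the old one. In [1] this convergence is Theorem 4.3. It rests on Lemmas 4.2–4.5 of that paper, two of which are quoted from [2]. They concern limits of integrals, convergence of the sets of minimizers, uniform truncation of the sample space, and equicontinuity of all risk functions. Grünwald and Dawid [3, Section 6 and Appendix] and Farnia and Tse [4] give abstract versions of the argument. There the needed continuity property of Bayes decisions, or differentiability of the Bayes risk, is a hypothesis, which would still have to be verified in Wald's problem.

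These are the proofs closest to ours. The idea of perturbing $g$ is Wald's, as are the converse half of our Theorem 4.3 and the deductions of Section 5. The difference is that we follow the minimum values (4.1) instead of the minimizers, and the values move monotonically. Our Lemma 4.3 and Theorem 4.1 thereby replace the whole convergence argument. Wald's auxiliary Theorem 4.3 is neither needed nor reproved. Every other theorem of [1], and its corollary, follows at once from Sections 4 and 5 above.

The second way is that of general decision theory; see Le Cam [5] and Liese and Miescke [6]. One admits randomized decision functions, proves that they form a compact set in a suitable weak topology, and applies a minimax or separation theorem. To recover Wald's statement one must then remove the randomization by means of Assumption 4. Tanaka [7, Corollary 7] obtains in this manner, in a quantum setting, that a unique Bayes procedure for a least favorable distribution is minimax. For statements 1–4 this route still needs counterparts of Section 2, Lemmas 4.1 and 4.2, and Theorem 4.2. The present proof puts Lemma 4.3 and one application of monotone convergence in place of both the compactness theorem and the minimax theorem.

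The separate devices used here are classical. Lemma 4.3 is the principle of Courant's penalty method [8], and with $t=1/N$ it is the affine case of Danskin's formula [9] for the derivative of a minimum. Accordingly, (1.3) computes a directional derivative of $B$. Taking such derivatives under an integral by monotone convergence is standard in stochastic optimization [10]. The selection of the smallest real label in Section 2 is an old device; compare [11]. Lemma 4.1 is a variant of Scheffé's theorem [12], and the proof of Theorem 4.2 is the usual semicontinuity argument, as in [7, Theorem 6]. The contribution of this paper is to combine them, through (1.3), into a short and complete proof of Wald's theorem.
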